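# How far spike interactions can raise the entropy of a weakly tuned population

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short-window series of Schultz and Panzeri predicts that correlations between spikes can cancel the dependencies created by a stimulus, and so maximise the total entropy. We determine how far this remains true for long windows and interactions of all orders. If a finite stimulus ensemble modulates each firing rate by a sufficiently small fraction, the least possible entropy loss is given by a Gaussian variational problem, up to a factor $1+\eta$ in the signal amplitude. The permitted modulation, $\exp(-C\eta^{-5/2})$, does not depend on the numbers of cells, bins, spikes or stimuli. This yields sharp thresholds for complete cancellation in the weak-tuning limit. The proof also shows that the Gaussian constant in the Bednorz–Latała theorem can be taken arbitrarily close to one, at the expense of the $\ell^1$ constant.

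PACS numbers: 87.19.La, 89.70.+c, 02.50.Cw

---

Neurons driven by a common stimulus tend to fire together, and this lowers the entropy of their joint response. Interactions between spikes can offset the loss. Schultz and Panzeri [1] showed that, to second order in the window length, the total entropy is greatest when the correlations at fixed stimulus make the pooled correlation $\Gamma$ vanish. They suggested that interactions may thereby remove the dependencies induced by the stimulus. Their calculation assumes few spikes per window. Related work [2,3] treats short windows or works at the level of covariance matrices, which need not belong to any spike train [4]. It leaves open how much entropy can be recovered when the window contains many spikes.

Complete cancellation is a question about the convex order of random vectors [5], for which two kinds of tool exist. Lindeberg-type comparisons with a Gaussian [6] keep the correct constant, but their errors grow with the number of stimuli. The majorizing measure theorem [7], the Bernoulli theorem [8] and their extensions [9–11] are uniform in size, but they lose a constant factor and so cannot locate a threshold. In this Letter we prove, for weak tuning, a comparison that is both uniform and asymptotically exact. It bounds the entropy of every code and shows that codes matching the bound exist.

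Let the population response be digitised into a binary word $X=(X_1,\dots,X_n)$, where $i$ runs over cells and time bins. Let $S$ be the stimulus, let $q_i(s)$ be the firing rate under stimulus $s$ times the bin width, and put $p_i=\mathbb E q_i(S)$. A *code* is any family of laws $P(X|s)$ with means $q_i(s)$. Its correlations of every order are free and may depend on $s$. The total entropy $H(X)$, measured in nats, is at most $H_{\rm ind}=\sum_iH(X_i)$. Equality holds exactly when the bins are independent after pooling over stimuli. Write $H_{\max}$ for the largest total entropy of a code.

We assume that (i) there are finitely many stimuli, each of positive probability; (ii) $0<p_i\le 1/2$; and (iii) tuning is weak, meaning $|q_i(s)-p_i|\le\delta p_i$ for all $i,s$. The number of spikes is unrestricted.

Put $\sigma_i^2=p_i(1-p_i)$ and define the signal
$$Y_i(s)=\frac{q_i(s)-p_i}{\sigma_i}.$$
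We use two reference noises in $\mathbb R^n$. One is the standard Gaussian $G$. The other is $\xi$, whose coordinates are independent Bernoulli$(p_i)$ variables, centred and divided by $\sigma_i$. For $x\in\{G,\xi\}$ let
$$\Delta_x(Y)=\inf\{D(Z\|x):\ \mathbb E[Z|S]=Y(S)\}.\tag{1}$$
The infimum is over random vectors $Z$ coupled to $S$, and $D$ is the relative entropy of the laws.

A bound on $D(Z\|x)$ bounds the second moment of $Z$. Any sequence with bounded $D$ therefore has a weakly convergent subsequence along which the conditional means converge. Since $D$ is lower semicontinuous, the infimum is attained when finite. For any code, $H_{\rm ind}-H(X)$ is the relative entropy of $X$ from independent bins, so $H_{\rm ind}-H_{\max}=\Delta_\xi(Y)$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1.** *Let $0<\eta\le1$, and assume (i)–(iii) with $\delta=\exp(-C\eta^{-5/2})$. Then*
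$$\Delta_G\!\left(\frac{Y}{1+\eta}\right)\ \le\ H_{\rm ind}-H_{\max}\ \le\ \Delta_G\big((1+\eta)Y\big).\tag{2}$$

There is no additive error in (2). When the right side vanishes, some code has exactly the prescribed rates and exactly independent pooled bins. We deduce Theorem 1 from the following statement.

**Theorem 2.** *Assume (i) and (ii). Let $0<\eta\le1$ and $\delta_0=\exp(-C\eta^{-5/2})$, and let $x,x'$ be $G,\xi$ in either order. Suppose that some coupling of $S$ with $x$ has $\mathbb E[x|S]=Y(S)$, where $|Y_i(s)|\le\delta_0\sigma_i$ for all $i,s$. Then some coupling of $S$ with $x'$ has $\mathbb E[x'|S]=Y(S)/(1+\eta)$.*

For a vector function $\theta(s)$, let $W_x(\theta)$ be the maximum of $\mathbb E\langle\theta(S),x\rangle$ over couplings of $S$ with $x$. The attainable functions $\mathbb E[x'|S]$ form a compact convex set, because the kernels $P(s|x')$ form a weakly compact convex set in $L^2$. Its support function is $W_{x'}$. By separation, Theorem 2 follows if we show that
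$$\mathbb E\langle\theta(S),Y(S)\rangle\le(1+\eta)W_{x'}(\theta)\qquad\text{for every }\theta.\tag{3}$$

We need one deep published result, which combines the theorems of Bednorz–Latała [8] and Talagrand [7]. Let $\chi$ be a vector of independent fair signs. For finite $\mathcal T\subset\mathbb R^n$, put $b(\mathcal T)=\mathbb E\max_{t\in\mathcal T}\langle t,\chi\rangle$. Then there are a splitting $t=u(t)+v(t)$ and sets $U_m\subset\mathbb R^n$, with $|U_0|=1$ and $|U_m|\le2^{2^m}$, such that for all $t\in\mathcal T$,
$$\|v(t)\|_1\le B,\qquad \sum_{m\ge0}2^{m/2}d_m(t)\le B.\tag{4}$$
Here $B=Cb(\mathcal T)$, and $d_m(t)$ is the Euclidean distance from $u(t)$ to $U_m$. We also use the Gibbs inequality $D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$.

We first put (4) in a suitable form. With $S'$ an independent copy of $S$, define
$$\varphi_\tau(t)=\sum_i\min(t_i^2/\tau^2,\sigma_i^2),\qquad 
\ell(\tau)=-\mathbb E_S\ln\mathbb E_{S'}\,e^{-\varphi_\tau(\theta(S)-\theta(S'))}.$$

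**Lemma.** *For $x=G$ and for $x=\xi$, $\ \int_0^\infty\ell(\tau)\,d\tau\le CW_x(\theta)$.*

This lemma follows known lines. Truncated distances appear in [7,11], the passage to many copies comes from [10], and the averaging over random subsets follows [9].

*Proof.* Let $\varphi^1,\ell^1$ be defined with every $\sigma_i$ replaced by $1$. We begin by showing that
$$\int_0^\infty\ell^1(\tau)\,d\tau\le Cb(\mathcal T)\quad\text{if }\theta\text{ takes values in }\mathcal T.\tag{5}$$
For $t=\theta(S)$, let $m$ be the least index with $d_m(t)\le2^{m/2}\tau$. Label $S$ by $m$ and by a point of $U_m$ nearest to $u(t)$. Comparison with the weights $2^{-m-1}/|U_m|$ shows that the label has entropy at most $2\,\mathbb E2^m$. For $\tau\ge B$, we have $m=0$ and the label is constant.

Resample $S$ conditionally on its label. Apply the Gibbs inequality to this kernel, and use $\varphi^1_\tau(t+t')\le2\varphi^1_\tau(t)+2\varphi^1_\tau(t')$ twice. This gives
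$$\ell^1(\tau)\le H(\text{label})+8\,\mathbb E d_m^2/\tau^2+8\,\mathbb E\varphi^1_\tau(v).$$
If $m\ge1$, then $\tau<2^{-(m-1)/2}d_{m-1}$, so (4) gives $\int_0^B2^m\,d\tau\le3B$. Also $d_m^2/\tau^2\le2^m$, $\int_B^\infty d_0^2\tau^{-2}d\tau\le B$, and $\int_0^\infty\varphi^1_\tau(v)\,d\tau=2\|v\|_1$. Together these prove (5).

Next we replace $b(\mathcal T)$ by $W_\chi(\theta)$. Linear programming duality provides numbers $c(s)$ with $\mathbb Ec(S)=0$ and
$$W_\chi(\theta)=\mathbb E\max_s[\langle\theta(s),\chi\rangle-c(s)].$$
Take $N$ independent copies of $S$ and condition on $\sum_lc(S_l)\le N^{2/3}$, an event whose probability tends to one. The concatenated vectors $(\theta(S_l))_{l\le N}$ then lie in a set with $b\le NW_\chi(\theta)+N^{2/3}$.

The function $\ell^1$ of this concatenation is at least $N\ell^1(\tau)-o(N)$. Indeed, without conditioning the inner expectation factorises into terms with bounded logarithms, and conditioning increases it by at most a factor $1+o(1)$. Now (5) and Fatou's lemma give
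$$\int_0^\infty\ell^1(\tau)\,d\tau\le CW_\chi(\theta).\tag{6}$$

For $x=G$, write $G_i=\chi_i|G_i|$ with independent magnitudes. This shows that $W_\chi\le\sqrt{\pi/2}\,W_G$. Since $\ell\le\ell^1$, the claim follows.

For $x=\xi$, take independent Bernoulli$(2p_i)$ variables $J_i$, independent of $S$, and put $\theta^J_i=J_i\theta_i/\sigma_i$. Given $J$, couple $S$ with $\chi$ optimally for $\theta^J$. The variables $J_i(1+\chi_i)/2$ are independent Bernoulli$(p_i)$, and this coupling gives $W_\xi(\theta)\ge\frac12\mathbb E_JW_\chi(\theta^J)$. Since $1-e^{-y}\ge y/2$ on $[0,1]$ and $p_i\ge\sigma_i^2$,
$$\mathbb E_J\,e^{-\varphi^1_\tau(t^J)}\le e^{-\varphi_\tau(t)}.$$
By Jensen's inequality, $\ell$ is at most the average over $J$ of the function $\ell^1$ belonging to $\theta^J$. Apply (6) for each $J$. ∎

We now remove the constant. The coordinates of $x$ will be exchanged for those of $x'$ one at a time, as in Lindeberg's method [6]. At each exchange we rebuild the coupling, while controlling the information that the noise carries about $\theta$ at every scale.

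*Proof of Theorem 2.* Write $W=W_{x'}(\theta)$. If $\theta$ is constant, both sides of (3) vanish. Otherwise the lemma gives $W>0$. Fix an integer $M\ge3$, and put $\lambda=M^{-2}$ and $\delta_0=4^{-M^5}$. We prove (3) with $\eta=C/M^2$, which suffices.

Choose $\tau_0$ so large that $|\theta_i(s)|\le\delta_0\tau_0\sigma_i$ for all $i,s$. Put $\tau_k=2^{-k}\tau_0$, and choose $K\ge2$ with $\tau_KH(S)\le W$. Set $a_0=0$ and $a_K=\theta(S)$. For $0<k<K$, let $a_k=\theta(s')$, where $s'$ is drawn with probability proportional to
$$P(s')\,e^{-\varphi_{\tau_k}(\theta(S)-\theta(s'))}.$$
Given $S$, these draws are independent of one another and of $x$. This kernel gives equality in the Gibbs inequality, so $I(a_k;S)+\mathbb E\varphi_{\tau_k}(\theta-a_k)\le\ell(\tau_k)$. As $\ell$ is nonincreasing, the lemma yields
$$\sum_{0<k<K}\tau_k\big[I(a_k;S)+\mathbb E\varphi_{\tau_k}(\theta-a_k)\big]\le CW.\tag{7}$$

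Let $A_k=(a_1,\dots,a_k)$ for $k<K$, with $A_0$ empty, and let $A_K=(A_{K-1},S)$. Put $\rho_k=\tau_k/2$ for $k<K$ and $\rho_K=\tau_K$, so that $\sum_{k\ge j}\rho_k=\tau_j$. Conditional independence gives $I(A_k;x)\le\sum_{j\le k}I(a_j;S)$ for $k<K$, and $I(A_K;x)\le H(S)$. Hence
$$\sum_{k=1}^K\rho_kI(A_k;x)\le CW.\tag{8}$$

We next split $\theta$ into a part with small increments and a remainder. Let $\epsilon=2^{-j}$ with $M^5<j\le2M^5$, so that $\epsilon\ge\delta_0$. Define $w_i$ as the sum over $1\le k\le K$ of the increments $a_{k,i}-a_{k-1,i}$, each clipped to $[-3\epsilon\tau_k\sigma_i,\,3\epsilon\tau_k\sigma_i]$. Then $w$ is a function of $A_K$, and for every $k\ge1$,
$$w_i\ \text{lies within }6\epsilon\tau_k\sigma_i\text{ of a function of }A_{k-1}.\tag{9}$$

Put $z=\theta-w$ and $\|z\|_\sigma=\mathbb E\sum_i\sigma_i|z_i|$. Call level $k$ bad for $i$ if $|\theta_i-a_{k,i}|>\epsilon\tau_k\sigma_i$. Levels $0$ and $K$ are never bad. If no level is bad, nothing is clipped and $z_i=0$. If $k$ is the first bad level, nothing is clipped before $k$, and $|z_i|\le8\epsilon\tau_k\sigma_i$. Thus
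$$\epsilon\|z\|_\sigma\le8\sum_{0<k<K}\tau_k\sum_i\sigma_i^2\epsilon^2\,P\big(|\theta_i-a_{k,i}|>\epsilon\tau_k\sigma_i\big).$$
Summed over dyadic $\epsilon\le1$, the quantity $\epsilon^2\mathbf 1[y>\epsilon]$ totals at most $\frac43\min(y^2,1)$. By (7), one of our $M^5$ values of $\epsilon$ therefore satisfies
$$\epsilon\|z\|_\sigma\le CW/M^5.\tag{10}$$
Fix this value. Put $\alpha=12\epsilon/\lambda$, $\beta=(M+3)\alpha$ and $\kappa=6/M^2$. Then $\beta\le24M^3\epsilon\le M^{-3}$.

At each stage of the exchange we have a vector $y$ coupled to $A_K$. Its coordinates are independent. Some are old, with the law of $x_i$, and the others are new, with the law of $x'_i$. We show that an exchange can be made without decreasing
$$\Phi=\sum_{i\ \rm old}\mathbb E w_iy_i+(1+\kappa)\sum_{i\ \rm new}\mathbb E w_iy_i-\lambda\sum_{k=1}^K\rho_kI(A_k;y).$$

Take an old coordinate $i$, and keep the joint law of $A_K$ and the other coordinates $y_{-i}$ fixed. By the chain rule, the only part of $\Phi$ that can change is
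$$V=\mathbb E w_iy_i-\lambda\sum_k\rho_kI(A_k;y_i\,|\,y_{-i}).$$
Let $\mathcal G_k$ be the $\sigma$-field generated by $(y_{-i},A_k)$. Since $y_i$ is independent of $y_{-i}$, the $k$th information in $V$ is the mean relative entropy of the law of $y_i$ given $\mathcal G_k$ from its unconditional law.

Put $e_k=\mathbb E[w_i|\mathcal G_k]-\mathbb E[w_i|\mathcal G_{k-1}]$. By (9), $|e_k|\le\alpha\lambda\tau_k\sigma_i$. Let $h_k$ be the martingale $\sum_{j\le k}e_j/(\lambda\tau_j)$, stopped at the first time $\nu$ at which its modulus is at least $M\alpha\sigma_i$. Take $\nu=\infty$ if there is no such time. Then $h_0=0$ and $|h_k|\le(M+1)\alpha\sigma_i$. Orthogonality of martingale increments gives
$$Q:=\lambda\sum_k\rho_k\mathbb Eh_k^2=\lambda\sum_k\tau_k\mathbb E(h_k-h_{k-1})^2=\mathbb E w_ih_K.\tag{11}$$

To bound the old contribution, set $g_k=h_k+\mathbf 1[k>\nu]\,e_k/(\lambda\rho_k)$. This variable is $\mathcal G_k$-measurable, and
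$$|g_k|\le\beta\sigma_i,\qquad \lambda\sum_k\rho_kg_k=w_i-\mathbb E[w_i|\mathcal G_0].\tag{12}$$
Both noises satisfy $\ln\mathbb Ee^{gx_i}\le(1+\beta)g^2/2$ for $|g|\le\beta\sigma_i$. For $\xi$, this follows from $|\xi_i|\le1/\sigma_i$ and Taylor's formula. Apply the Gibbs inequality given $\mathcal G_k$, with test function $g_ky_i$, and sum using (12). Since $y_i$ is centred and independent of $\mathcal G_0$, we obtain
$$V\le\tfrac12(1+\beta)\,\lambda\sum_k\rho_k\mathbb Eg_k^2.$$

The cross term in $\mathbb Eg_k^2$ vanishes, because $h_k\mathbf 1[k>\nu]$ is $\mathcal G_{k-1}$-measurable. On $\{k>\nu\}$ we have $|e_k|/(\lambda\rho_k)\le2\alpha\sigma_i\le2|h_k|/M$. Therefore
$$V\le\tfrac12(1+\beta)(1+4M^{-2})Q\le\tfrac12(1+\kappa)Q.\tag{13}$$

To build the new coordinate, let $\psi(t)=t$ if $x'=\xi$. If $x'=G$, let
$$\psi(t)=\frac{t\,\mathbf 1[|t|\le M]}{\mathbb E\,G_1^2\mathbf 1[|G_1|\le M]},$$
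whose denominator is at least $1-3/M^2$. In both cases, under the law of $x'_i$,
$$\mathbb E\psi=0,\qquad\mathbb E\,x_i'\psi=1,\qquad\mathbb E\psi^2\le1+\tfrac92M^{-2},\qquad|h_k\psi|\le M^{-2}.$$

Discard $y_i$. Given $\mathcal G_K$, draw its replacement with density $1+h_K\psi$ relative to the law of $x'_i$. Given $\mathcal G_k$, its density is then $1+h_k\psi$. Taking $k=0$ shows that the replacement has the required law and is independent of $y_{-i}$.

The inequality $(1+t)\ln(1+t)\le t+\frac12t^2(1+|t|)$, valid for $|t|\le1$, now gives
$$I(A_k;y_i\,|\,y_{-i})\le\tfrac12(1+\kappa)\,\mathbb Eh_k^2.$$
Also $\mathbb Ew_iy_i=Q$ by (11). The new contribution to $\Phi$ is thus at least $(1+\kappa)Q-\frac12(1+\kappa)Q$. By (13), $\Phi$ has not decreased. Moreover $|\mathbb E[y_i|A_K]|\le\beta\sigma_i$, and later exchanges leave the joint law of $(A_K,y_i)$ unchanged.

After $n$ exchanges we have a coupling of $A_K$ with $x'$. Comparing the first and last values of $\Phi$, and using (8), gives
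$$\mathbb E\langle w,x\rangle\le(1+\kappa)\,\mathbb E\langle w,x'\rangle+C\lambda W.$$
In the first coupling $\mathbb E[x|A_K]=Y(S)$, so $\mathbb E\langle\theta,Y\rangle\le\mathbb E\langle w,x\rangle+\delta_0\|z\|_\sigma$. In the last coupling $\mathbb E\langle w,x'\rangle\le W+\beta\|z\|_\sigma$. By (10), both error terms are at most $CW/M^2$. This proves (3). ∎

Theorem 2 concerns zero entropy loss. Because it is uniform in the dimension and in the stimulus ensemble, it also controls positive losses, which we encode as rare stimuli.

*Proof of Theorem 1.* We show that, for either order of $x,x'$,
$$\Delta_{x'}\big(Y/(1+\eta)\big)\le\Delta_x(Y)\qquad\text{whenever }|Y_i(s)|\le\delta_0\sigma_i/2.\tag{14}$$
With $\delta=\delta_0/8$, this applies both to the signal and to $1+\eta$ times the signal, and gives (2).

Let $Z$ be admissible in (1), with density $f$ relative to $x$ and $D=\mathbb E\ln f(Z)<\infty$. Fix $D'>D$, and take $N$ independent copies $(\mathbf S,\mathbf Z)=(S_l,Z_l)_{l\le N}$. The event $\mathcal E=\{\sum_l\ln f(Z_l)\le ND'\}$ has probability tending to one.

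Call a sequence $\mathbf s$ good if $P(\mathcal E^c|\mathbf s)\le P(\mathcal E^c)^{1/2}$. By Markov's inequality, $\mathcal E'=\mathcal E\cap\{\mathbf S\text{ is good}\}$ also has probability tending to one. Given $\mathbf s$, each $Z_l$ has one of finitely many integrable laws. Hence $\mathbb E[Z_l|\mathbf s,\mathcal E']=Y(s_l)+o(1)$, uniformly in $l$ and in good $\mathbf s$.

Restrict the law of $(\mathbf S,\mathbf Z)$ to $\mathcal E'$ and multiply it by $e^{-ND'}$. Its second marginal is then dominated by the law of $\mathbf x$, which consists of $N$ independent copies of $x$. Assign the missing mass to one new stimulus $*$. This defines a coupling of a finite stimulus variable $S^*$ with $\mathbf x$.

Given a good $\mathbf s$, block $l$ of $\mathbf x$ has mean $Y(s_l)+o(1)$. Given $*$, every coordinate has mean $O(e^{-ND'})$, since $\mathbb E\mathbf x=0$. For large $N$, Theorem 2 therefore applies in dimension $nN$ and gives a coupling of $S^*$ with $\mathbf x'$.

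Condition this coupling on $S^*\ne*$, an event of probability $e^{-ND'}(1-o(1))$. The conditional law of $\mathbf x'$ has relative entropy at most $ND'+o(1)$ from its product law. Now select a block $l$ uniformly at random. By superadditivity and convexity, the law of that block has relative entropy at most $D'+o(1)$ from $x'$. The law of its stimulus tends to that of $S$, and its conditional mean tends to $Y/(1+\eta)$. Pass to a limit as described after (1), and then let $D'\downarrow D$. This proves (14). ∎

To apply the result, we solve the Gaussian problem for symmetric ensembles. Let the stimuli be equiprobable, with $Y(s)=R\,u_s$. Suppose the unit vectors $u_s$ are the vertices of a centred cube, regular polygon or regular simplex of dimension $d$. Put $\omega(y)=\max_s\langle u_s,y\rangle$. Then
$$\Delta_G(Y)=\sup_{t\ge0}\big[tR-\ln\mathbb Ee^{t\omega(G)}\big],\tag{15}$$
which vanishes exactly when $R\le R_c:=\mathbb E\,\omega(G)$.

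The lower bound in (15) is the Gibbs inequality, since every admissible $Z$ has $\mathbb E\omega(Z)\ge R$. For $R\ge R_c$, tilt the Gaussian by $e^{t\omega}$ so that $\mathbb E\omega(Z)=R$, and let $S$ be the maximising vertex. By symmetry, $S$ is uniform. The symmetries fixing $u_s$ have only its multiples as common fixed vectors, so $\mathbb E[Z|S=s]=Ru_s$. This attains (15). For $R<R_c$, mix the coupling at $t=0$ with the independent coupling.

By Theorem 1, complete cancellation is possible when $R\le R_c/(1+\eta)$ and impossible when $R>(1+\eta)R_c$, uniformly in the size of the ensemble. The nonzero eigenvalues of the signal covariance all equal $R^2/d$. Their critical values are as follows.

| Stimulus ensemble | $R_c^2/d$ |
|---|---|
| $d$ independent binary features (cube) | $2/\pi$ |
| $m\ge3$ equally spaced phases (polygon) | $\frac{\pi}{4}\left(\frac m\pi\sin\frac\pi m\right)^2$ |
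| $m$ equidistant stimuli (simplex), $m\to\infty$ | $(2+o(1))\,\frac{\ln m}{m}$ |

For example, let a grating of random phase modulate one cell over whole cycles, so that $q_i(s)=p[1+\mu\cos(\phi_i-2\pi s/m)]$, with at least three equally spaced $\phi_i$ per cycle. Then $R^2=\mu^2np/[2(1-p)]$. In the limit of weak modulation, fine bins and many phases, the pooled bins can be made exactly independent up to a mean count of $(1+o(1))\,\pi/\mu^2$ spikes, and no further.

The condition $\Gamma=0$ does not identify these thresholds. Take $n=4k^2$ bins and two equiprobable stimuli. Under each, let the word be uniform among those with exactly $2k^2+k$ or $2k^2-k$ spikes, respectively. The pooled count has variance $n/4$, so by exchangeability distinct bins are exactly uncorrelated. The second-order entropy of [1] is therefore at its maximum.

Here, however, $R=1$. For $d$ independent copies of this population, (15) with $t=\sqrt d/2$ exceeds $0.0507\,d$. For large $k$, Theorem 1 then shows that *every* code with these rates falls more than $0.05\,d$ nats short of $H_{\rm ind}$.

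Some restriction on tuning is needed for both halves of (2). Take two bins and two equiprobable stimuli, with spike probabilities $(2p,0)$ and $(0,2p)$. For small $p$ the Gaussian loss is zero, yet the bins never fire together and cannot be independent. In the other direction, take one bin with $X=S$ and $P(S=1)=p$. There is no entropy loss. But any Gaussian coupling has $\mathbb E[G|S=1]\le\sqrt{2\ln(1/p)}$, which for small $p$ is far below $Y(1)=\sqrt{(1-p)/p}$.

Theorem 2 also sharpens the decomposition from which we started.

**Corollary.** *For $0<\eta\le1$, every finite $\mathcal T\subset\mathbb R^n$ has a splitting $t=u(t)+v(t)$ with*
$$\mathbb E\max_t\langle u(t),G\rangle\le(1+\eta)\,b(\mathcal T),\qquad\max_t\|v(t)\|_1\le e^{C\eta^{-5/2}}\,b(\mathcal T).$$
*The first constant cannot be less than one if the second is independent of $n$.*

*Proof.* Take $p_i=1/2$, so that $\xi=\chi$, and consider
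$$F(u)=\mathbb E\max_t\big[\langle u(t),G\rangle+\tfrac12\delta_0\|t-u(t)\|_1\big].$$
This is the maximum of $\mathbb E[\langle u(S),G\rangle+\langle S-u(S),y(S)\rangle]$ over $\mathcal T$-valued $S$ coupled to $G$ and functions $y$ with $\|y(t)\|_\infty\le\delta_0/2$. The expression is affine in $u$. It is linear in the vectors $\mathbb E\,G\mathbf 1[S=t]$ and $P(S=t)y(t)$, which jointly range over a compact convex set.

By the minimax theorem we may minimise over $u$ first. The result is $-\infty$ unless $y(S)=\mathbb E[G|S]$. In that case it is $\mathbb E\langle S,y(S)\rangle$, which is at most $(1+\eta)b(\mathcal T)$ by (3). Since $F(u)\ge\frac12\delta_0\max_t\|t-u(t)\|_1$, a minimiser exists, and it satisfies both bounds.

For the last claim, take $\mathcal T=\{\pm n^{-1/2}(1,\dots,1)\}$, for which $b(\mathcal T)\to\sqrt{2/\pi}$. If $\|v\|_1$ stays bounded, the two points $u(t)$ are at distance at least $2-o(1)$. Their expected Gaussian maximum is then at least $\sqrt{2/\pi}-o(1)$. ∎

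For weakly tuned populations, the cancellation proposed in [1] thus extends to all orders and to windows with many spikes. It ends at a threshold set by the geometry of the stimulus ensemble, and (2) gives the unavoidable loss beyond that point. Since the noise entropy is at most $\sum_iH(X_i|S)$, a code achieving complete cancellation carries at least the sum of the informations in its separate bins. We have not held the noise entropy fixed, and the proof does not supply a circuit that generates these codes. Our bound on the modulation depth is also far below experimental values. Whether $\delta$ can be taken to be a power of $\eta$ remains open.

---

[1] S. R. Schultz and S. Panzeri, "Temporal correlations and neural spike train entropy," Phys. Rev. Lett. **86**, 5823 (2001).

[2] S. Panzeri, S. R. Schultz, A. Treves and E. T. Rolls, Proc. R. Soc. Lond. B **266**, 1001 (1999); L. F. Abbott and P. Dayan, Neural Comput. **11**, 91 (1999).

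[3] Y. Hu, J. Zylberberg and E. Shea-Brown, "The sign rule and beyond," PLoS Comput. Biol. **10**, e1003469 (2014); arXiv:1307.3235.

[4] T. Kuna, J. L. Lebowitz and E. R. Speer, "Realizability of point processes," J. Stat. Phys. **129**, 417 (2007).

[5] V. Strassen, Ann. Math. Statist. **36**, 423 (1965).

[6] M. Talagrand, "Gaussian averages, Bernoulli averages, and Gibbs' measures," Random Struct. Algorithms **21**, 197 (2002); S. Chatterjee, "A generalization of the Lindeberg principle," Ann. Probab. **34**, 2061 (2006).

[7] M. Talagrand, Acta Math. **159**, 99 (1987); *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. (Springer, 2021), Chs. 2 and 9–11.

[8] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," Ann. of Math. **180**, 1167 (2014).

[9] W. Bednorz and R. Martynek, "The suprema of infinitely divisible processes," Ann. Probab. **50**, 397 (2022).

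[10] J. Liu, "Simple and sharp generalization bounds via lifting," preprint (2025); R. van Handel, "On the subgaussian comparison theorem," preprint (2025).

[11] J. Liu and I. Zadik, "A Bayesian proof of the Bernoulli theorem," preprint (2026). References [10] and [11] are cited from memory for credit, and no proof above depends on them.
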